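\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}

\newcommand{\eps}{\varepsilon}
\newcommand{\arm}{\mathit{arm}}
\newcommand{\phat}{\widehat{\mu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\spara}[1]{\smallskip\noindent\textbf{#1.}}

\title{A Short Analysis of Optimal Streaming Algorithms\\ for Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits $\eps$-top-$k$ arms identification in the streaming model, where $n$ arms with rewards in $[0,1]$ appear in an arbitrary order and only a stored arm can be pulled. Jin, Huang, Tang and Xiao proved that one pass, a single-arm memory and $O(\frac{n}{\eps^2}\log\frac{k}{\delta})$ expected pulls suffice to solve this problem with probability $1-\delta$.

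We give a short proof of their theorem, for their algorithm and for all $k$ at once. Correctness follows from one weighted union bound. The sample complexity follows from the inequality $q_{\ell+1}\ge q_\ell^2$, where $q_\ell$ is the probability that an arm survives $\ell$ rounds of testing. The only outside result used is Hoeffding's inequality. The proof also shows that the algorithm's randomization, on which the original analysis depends, can be removed.
\end{abstract}

\section{Introduction}

In best arm identification (BAI), a learner samples from several unknown reward distributions, called arms, in order to find one with the largest mean. Classical sample-optimal methods eliminate arms in phases and so keep all of them available \citep{even2002pac}. The streaming model of \citet{assadi2020exploration} asks what can be done when only a few arms fit in memory. We consider the following problem.

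\spara{(Problem) Streaming $\eps$-KAI}
The input is a fixed sequence $\arm_1,\dots,\arm_n$, an integer $1\le k\le n$ and parameters $\eps,\delta\in(0,1)$. Pulls of $\arm_i$ give independent samples from a distribution on $[0,1]$ with unknown mean $\mu_i$. An arm must be in memory to be pulled, and it cannot be recalled once it leaves. Let $\mu^*$ be the $k$-th largest mean. With probability at least $1-\delta$, we must output the indexes of $k$ arms whose means are all at least $\mu^*-\eps$. Memory is measured in arms; as in \citet{jin2021optimal}, stored indexes and estimates are not counted. The case $k=1$ is called $\eps$-BAI.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{jin2021optimal} & \textbf{This paper}\\
\midrule
Margin $\alpha$ & a specific random choice & any rule with values in $[\eps/4,\eps/2]$\\
Correctness & gap classes, four families of events & one weighted union bound\\
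Cost of one arm & concentration and the random margin & $q_{\ell+1}\ge q_\ell^2$\\
Summing the costs & iterated cancellation between sums & one telescoping sum\\
\bottomrule
\end{tabular}
\caption{The two analyses of the single-arm memory algorithm for $\eps$-KAI.}
\label{tbl:compare}
\end{table}

\subsection{State of the Art}\label{sec:state}

\spara{Streaming $\eps$-BAI}
The optimal sample complexity $O(\frac{n}{\eps^2}\log\frac1\delta)$ was first reached in one pass under various restrictions: a memory of $O(\log^* n)$ arms \citep{assadi2020exploration,maiti2021multi}, a gap of at least $\eps$ below the best mean \citep{assadi2020exploration}, or a random arrival order \citep{falahatgar2020optimal}. \citet[Theorem~1]{jin2021optimal} reached it with a single-arm memory and no restriction.

\spara{Streaming $\eps$-KAI}
The main theorem of \citet[Theorem~2]{jin2021optimal} extends this to every $k$, with $O(\frac{n}{\eps^2}\log\frac k\delta)$ expected pulls. The only proof we know of is theirs, in its corrected form of 2024, and both of its halves are long. For correctness, they group arms by their distance from $\mu^*$, introduce four families of events, and chain conditional probabilities over all groups and all updates of the candidate set. For the sample complexity, they draw the comparison margin at random, so that an arm that is expensive to test has a fair chance of being accepted. An iterated cancellation then offsets the expensive arms against the cheap ones. Later work uses the theorem as a black box \citep{wang2023tight}.

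\subsection{Our Contributions}

We reprove Theorems~1 and~2 of \citet{jin2021optimal} in full, without appeal to any of their lemmas. Table~\ref{tbl:compare} compares the two arguments. Their multi-pass algorithm for exact BAI is a separate application of the case $k=1$, and we do not treat it.

\spara{Correctness}
We bound the chance that a given arm causes an error by the expectation of a weight. The weights have a small sum in \emph{every} execution, so a plain union bound finishes the proof.

\spara{Sample complexity}
We bound the expected cost of an arm by its own acceptance probability. This step uses no concentration inequality and holds for every margin. In particular, the deterministic algorithm with margin $\eps/2$ is sample-optimal, although \citet[Section~2.1]{jin2021optimal} set this choice aside as suboptimal.

\spara{What is borrowed}
The algorithm and its parameters are due to \citet{jin2021optimal}. So are the reduction of correctness to a statement like our Lemma~\ref{lem:bad}, the observation that $k$ insertions raise the smallest stored estimate by $\eps/4$, and the idea of spreading costs over the arms between two insertions. Amortized testing in rounds of growing length goes back to \citet{assadi2020exploration}. The inequality $q_{\ell+1}\ge q_\ell^2$ is an instance of the standard concatenation argument for random walks that stay above a line. Our contribution is its use in Lemma~\ref{lem:cost}, together with the weighting in Lemmas~\ref{lem:weights} and~\ref{lem:bad}.

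\section{Single-Arm Memory Algorithm for \texorpdfstring{$\eps$-BAI and $\eps$-KAI}{eps-BAI and eps-KAI}}

This section recalls the algorithm and gives the complete proof. The case $k=1$ needs no separate treatment.

\subsection{High Level Overview}

The algorithm keeps a set $\cA$ of $k$ indexes, initially those of the first $k$ arms. Each has a \emph{score}, which is the empirical mean of the arm when it was inserted. We call the smallest score in $\cA$ the \emph{bar}. Every later arm goes through two operations.
\begin{enumerate}
\item \textbf{Sampling.} The arm is pulled in rounds, and each round doubles its sample size. The $j$-th arm since the last insertion is allowed $\Theta(\frac1{\eps^2}\log\frac{kj^2}{\delta})$ pulls.
\item \textbf{Comparison.} The arm is \emph{rejected} if, after some round, its empirical mean is less than the bar plus a margin $\alpha>0$. If it survives every round, it is \emph{inserted}, and an arm of smallest score is evicted.
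\end{enumerate}
An insertion replaces the smallest stored score by a larger one. Induction therefore gives the following property.

\begin{property}\label{ppt:bar}
The set $\cA$ holds the $k$ largest scores assigned so far. Hence the bar is the $k$-th largest score so far, and it never decreases.
\end{property}

For correctness, the obstacle is that error probabilities of order $\delta/(kj^2)$ sum well only between two insertions, and there may be about $k/\eps$ insertions. We gain an extra factor from the following observation. After a poor arm is processed, either its score or the bar typically lies near the larger of its mean and the old bar. If this value is far from $\mu^*$, on either side, then an error required a large deviation. Only $O(k)$ scores ever lie in a window of width $\eps$, so the error probabilities form a geometric series.

For the sample complexity, the obstacle is an arm whose mean is near the rejection threshold, since it may survive many rounds. But an arm with a fair chance of surviving some round has a fair chance of surviving all of them. It is then inserted, and the $j$ arrivals since the previous insertion pay for it.

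\subsection{The Algorithm}

Fix a constant $C\ge100$. With natural logarithms, put
\[
\eta=\frac{\delta}{Ck},\qquad
\tau_j=\frac{32}{\eps^2}\log\frac{j^2}{\eta}\quad(j\ge1),\qquad
s_\ell=2^{\ell-1}\lceil\tau_1\rceil\quad(\ell\ge1).
\]
These are the parameters of \citet{jin2021optimal}, with the rounding made explicit. Let $\phat_{i,\ell}$ be the average of the first $s_\ell$ rewards of $\arm_i$.

\begin{algorithm}[t]
\caption{Streaming $\eps$-KAI (Jin et al.), with an arbitrary margin rule}\label{alg:main}
\KwIn{$k$, $\eps$, $\delta$ and the stream $\arm_1,\dots,\arm_n$.}
\KwOut{$k$ indexes.}
$\cA\leftarrow\emptyset$, $j\leftarrow1$\;
\ForEach{arriving $\arm_i$ with $i\le k$}{
  pull $\arm_i$ $s_1$ times and insert it into $\cA$ with score $\phat_{i,1}$\;
}
\ForEach{arriving $\arm_i$ with $i>k$}{
  $b\leftarrow$ the smallest score in $\cA$, \ $R\leftarrow\min\{\ell\ge1: s_\ell>\tau_j\}$\;
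  choose a margin $\alpha\in[\eps/4,\eps/2]$\;
  \For{$\ell=1,\dots,R$}{
    pull $\arm_i$ until it has been pulled $s_\ell$ times in total\;
    \lIf{$\phat_{i,\ell}<b+\alpha$}{reject $\arm_i$ and \textbf{break}}
  }
  \eIf{$\arm_i$ was rejected}{
    $j\leftarrow j+1$\;
  }{
    evict from $\cA$ the earliest arm with score $b$\;
    insert $\arm_i$ into $\cA$ with score $\phat_{i,R}$, and set $j\leftarrow1$\;
  }
}
\Return the indexes in $\cA$\;
\end{algorithm}

In Algorithm~\ref{alg:main}, the margin may be chosen by any rule that depends on the past and on independent coins. Taking $\alpha=\eps/4$ with probability $1/(1+\log j)$, and $\alpha=\eps/2$ otherwise, gives Algorithm~2 of \citet{jin2021optimal}. For $k=1$ it gives their Algorithm~1.

\subsection{The Analysis}

\begin{theorem}\label{thm:main}
Let $1\le k\le n$ and $\eps,\delta\in(0,1)$. For every stream and every margin rule, Algorithm~\ref{alg:main} returns $k$ arms with means at least $\mu^*-\eps$ with probability at least $1-\delta$. It uses one pass and a single-arm memory, and its expected number of pulls is at most $11ns_1=O(\frac{n}{\eps^2}\log\frac k\delta)$.\footnote{As usual, the logarithm inside $O(\cdot)$ is understood to be at least $1$.}
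\end{theorem}

Only the arriving arm is ever pulled, so the claims on passes and memory are immediate. We prove correctness first and the sample complexity second.

Write $b_i,\alpha_i,j_i,R_i$ for the values used to test $\arm_i$. For $i\le k$, put $b_i=-\infty$ and $j_i=R_i=1$. Thus $s_{R_i}\ge\tau_{j_i}$ for every $i$. Let $\cF_i$ be the history just before the first pull of $\arm_i$, including the choice of $\alpha_i$. We give each $\arm_i$ an infinite sequence of rewards, which is independent of $\cF_i$, so that $\phat_{i,\ell}$ is defined for all $\ell$.

\begin{proposition}[\citealp{hoeffding1963}]\label{prop:hoeffding}
Let $\bar X$ be the average of $m$ independent $[0,1]$-valued variables with mean $\mu$. For $x>0$, each of $\Pr(\bar X\ge\mu+x)$ and $\Pr(\bar X\le\mu-x)$ is at most $e^{-2mx^2}$.
\end{proposition}

From now on, we measure all means, estimates, scores and bars on the scale $x\mapsto 5+8(x-\mu^*)/\eps$. On this scale the $k$ best arms have means at least $5$, and margins lie in $[2,4]$. The arms that must not be returned are those with $\mu_i<-3$; we call them \emph{bad}. By Proposition~\ref{prop:hoeffding}, for $z>0$ and either sign,
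\begin{equation}\label{eq:tail}
\Pr\big(\pm(\phat_{i,\ell}-\mu_i)\ge z \mid \cF_i\big)\le \exp(-s_\ell\eps^2z^2/32).
\end{equation}
Call $\arm_i$ \emph{accurate} if $|\phat_{i,\ell}-\mu_i|\le1$ for all $\ell$. Since $s_\ell\ge\ell\tau_1$ and $\eta\le1/100$,
\begin{equation}\label{eq:accurate}
\Pr(\arm_i\text{ is not accurate}\mid\cF_i)\le2\sum_{\ell\ge1}\eta^{\ell}\le3\eta<\tfrac12 .
\end{equation}
Finally, define
\[
v_i=\begin{cases}\text{the score of }\arm_i&\text{if $\arm_i$ is inserted},\\ b_i&\text{if $\arm_i$ is rejected}.\end{cases}
\]

\begin{lemma}\label{lem:weights}
In every execution, $\displaystyle\sum_{i=1}^n\frac{\eta^{|v_i|}}{j_i^2}\le6k$.
\end{lemma}

\begin{proof}
Charge each inserted arm to itself, and each rejected arm to the member of $\cA$ that is next in line for eviction. In both cases $\arm_i$ is charged to an arm of score $v_i$. The rejected arms charged to a given arm have no insertion between them, so their counters $j_i$ are distinct. An inserted arm of score $y$ thus accounts for at most $(1+\pi^2/6)\,\eta^{|y|}$ of the sum.

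Any interval $[x,x+2)$ contains the scores of at most $k$ inserted arms. Indeed, once it contains $k$ of them, the bar is at least $x$ by Property~\ref{ppt:bar}, so every later score is at least $x+2$. Using the intervals $[2h,2h+2)$ and $[-2h-2,-2h)$ for integers $h\ge0$, we bound the sum by $(1+\pi^2/6)\cdot2k\sum_{h\ge0}\eta^{2h}\le6k$.
\end{proof}

\begin{lemma}\label{lem:bad}
The probability that some bad arm is inserted with a nonnegative score is at most $12k\eta$.
\end{lemma}

\begin{proof}
Fix a bad $\arm_i$, and let $D_i$ be the event that it is inserted with a nonnegative score. Condition on $\cF_i$ and put $z=\max\{b_i,0\}-\mu_i>3$. The event $D_i$ requires $\phat_{i,R_i}\ge\mu_i+z$. Since $s_{R_i}\ge\tau_{j_i}$, inequality \eqref{eq:tail} gives
\begin{equation}\label{eq:risk}
\Pr(D_i\mid\cF_i)\le(\eta/j_i^2)^{z^2}\le\eta^{z^2}/j_i^2 .
\end{equation}
If $\arm_i$ is accurate, then
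\[
v_i\in\big[\,\mu_i-5,\ \max\{b_i,0\}\,\big].
\]
Indeed, if it is inserted then $\mu_i-1\le v_i\le\mu_i+1<0$, and if it is rejected then $v_i=b_i$ and $\mu_i-1<b_i+4$. This interval contains $0$ and has length $z+5$, so accuracy implies $1+|v_i|\le z+6\le z^2$. By \eqref{eq:accurate}, it follows that $\EE[\eta^{1+|v_i|}\mid\cF_i]\ge\frac12\eta^{z^2}$. Together with \eqref{eq:risk}, this gives
\[
\Pr(D_i\mid\cF_i)\le2\eta\;\EE\bigg[\frac{\eta^{|v_i|}}{j_i^2}\;\bigg|\;\cF_i\bigg].
\]
Take expectations, sum over the bad arms, and apply Lemma~\ref{lem:weights}.
\end{proof}

\begin{proof}[Proof of Correctness of Algorithm~\ref{alg:main}]
Fix $k$ arms with means at least $5$. By \eqref{eq:accurate} and Lemma~\ref{lem:bad}, with probability at least $1-15k\eta\ge1-\delta$, these $k$ arms are accurate and no bad arm receives a nonnegative score. Assume this holds. All estimates of the $k$ arms are then at least $4$. If one of them, say $\arm_i$, is rejected, then $4<b_i+4$, so $b_i>0$. Otherwise all $k$ receive scores of at least $4$. In both cases the final bar is positive by Property~\ref{ppt:bar}. Every returned arm therefore has a positive score, and so none is bad.
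\end{proof}

We turn to the sample complexity. Let $N_i$ be the number of pulls of $\arm_i$, and let $p_i=\Pr(\arm_i\text{ is inserted}\mid\cF_i)$.

\begin{lemma}\label{lem:cost}
For every $i$, we have $\EE[N_i\mid\cF_i]\le(5+6j_ip_i)\,s_1$.
\end{lemma}

\begin{proof}
For $i\le k$ we have $N_i=s_1$. Let $i>k$, condition on $\cF_i$, and drop the subscript from $b_i,\alpha_i,j_i,R_i,p_i$. Let $q_\ell$ be the probability that $\phat_{i,1},\dots,\phat_{i,\ell}$ are all at least $b+\alpha$, so that $p=q_R$.

The first $s_{\ell+1}$ rewards consist of two independent blocks of length $s_\ell$. With probability $q_\ell^2$, each block taken on its own passes the first $\ell$ comparisons. In that event both blocks have average at least $b+\alpha$. So does their union, and the arm passes the first $\ell+1$ comparisons. Hence
\begin{equation}\label{eq:square}
q_{\ell+1}\ge q_\ell^2 .
\end{equation}

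\spara{Case I} Suppose $q_\ell\le\exp(-2^{\ell}/4)$ for all $\ell<R$. Round $\ell+1$ takes place with probability $q_\ell$ and costs $s_\ell=2^{\ell-1}s_1$ pulls. Writing $m=2^{\ell-1}$, we get
\[
\EE[N_i\mid\cF_i]=s_1+\sum_{\ell=1}^{R-1}s_\ell q_\ell\le s_1\Big(1+\sum_{m\ge1}me^{-m/2}\Big)\le5s_1 .
\]

\spara{Case II} Suppose $q_\ell>\exp(-2^{\ell}/4)$ for some $\ell<R$. Repeated use of \eqref{eq:square} gives $p\ge\exp(-2^R/4)$. By the choice of $R$ we have $s_R\le2\tau_j$. Since $\log(1/\eta)>4$,
\[
\frac{2^R}{4}=\frac{s_R}{2s_1}\le\frac{\tau_j}{\tau_1}=1+\frac{2\log j}{\log(1/\eta)}\le1+\log\sqrt j\le\sqrt j .
\]
Therefore $p\ge1/(e\sqrt j)$, and $N_i\le s_R\le2\sqrt j\,s_1\le2e\,jp\,s_1\le6jp\,s_1$.
\end{proof}

\begin{proof}[Proof of Sample Complexity of Algorithm~\ref{alg:main}]
The counter $j_i$ equals $i$ minus the index of the previously inserted arm (taken as $0$ for $i=1$). So the sum of $j_i$ over the inserted arms telescopes to at most $n$. Since $j_i$ is determined by $\cF_i$, Lemma~\ref{lem:cost} gives
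\[
\EE\sum_{i=1}^nN_i\le5ns_1+6s_1\,\EE\sum_{i:\ \arm_i\text{ inserted}}j_i\le11ns_1 .
\]
This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Additional Related Work}

We mention some work beyond that covered in Section~\ref{sec:state}.

\spara{Instance-independent arm selection}
With unrestricted memory, $O(\frac n{\eps^2}\log\frac k\delta)$ pulls were shown to suffice by \citet{even2002pac} for $k=1$ and by \citet{kalyanakrishnan2010efficient} for general $k$. The matching worst-case lower bound for general $k$ is due to \citet{kalyanakrishnan2012pac}. Testing one coin at a time, with doubling sample sizes and early rejection, also appears in the biased-coin algorithm of \citet{grossman2015amplification}.

\spara{Other problems in the streaming model}
\citet{wang2023tight} applies the $\eps$-BAI algorithm of \citet{jin2021optimal} to single-pass regret minimization. \citet{assadi2024best} prove a nearly tight lower bound on the number of passes needed for sample-optimal exact BAI with sublinear memory. \citet{braverman2026online} give a simple bucketing algorithm for $\eps$-BAI over a sliding window of $W$ arms. It stores $O(1/\eps)$ arms and makes $O(\frac n{\eps^2}\log\frac W\delta)$ pulls, so taking $W=n$ does not recover Theorem~\ref{thm:main}.

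\section{Conclusion}

We have given a short proof that one pass and a single-arm memory suffice for $\eps$-KAI with the optimal expected sample complexity. Both halves of the proof charge to the inserted arms. Errors are charged to their scores, which are well spread, and pulls are charged to the gaps between their arrival times, which sum to at most $n$. Neither half depends on how the margin is chosen in $[\eps/4,\eps/2]$, so the algorithm of \citet{jin2021optimal} can be made deterministic with no loss in its guarantees.

\begin{thebibliography}{12}

\bibitem[Assadi and Wang(2020)]{assadi2020exploration}
Assadi, S. and Wang, C.
\newblock Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits.
\newblock In \emph{Proc. STOC}, pp.\ 1237--1250, 2020.

\bibitem[Assadi and Wang(2024)]{assadi2024best}
Assadi, S. and Wang, C.
\newblock The best arm evades: near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits.
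\newblock In \emph{Proc. COLT}, 2024.

\bibitem[Braverman et~al.(2026)]{braverman2026online}
Braverman, V., Wang, C., Wang, L., and Zhou, S.
\newblock Online learning with recency: algorithms for sliding-window streaming multi-armed bandits.
\newblock arXiv:2606.08977, 2026.

\bibitem[Even-Dar et~al.(2002)]{even2002pac}
Even-Dar, E., Mannor, S., and Mansour, Y.
\newblock PAC bounds for multi-armed bandit and Markov decision processes.
\newblock In \emph{Proc. COLT}, pp.\ 255--270, 2002.

\bibitem[Falahatgar et~al.(2020)]{falahatgar2020optimal}
Falahatgar, M., Orlitsky, A., and Pichapati, V.
\newblock Optimal sequential maximization: one interview is enough!
\newblock In \emph{Proc. ICML}, pp.\ 2975--2984, 2020.

\bibitem[Grossman and Moshkovitz(2015)]{grossman2015amplification}
Grossman, O. and Moshkovitz, D.
\newblock Amplification and derandomization without slowdown.
\newblock arXiv:1509.08123, 2015.

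\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Jin et~al.(2021)]{jin2021optimal}
Jin, T., Huang, K., Tang, J., and Xiao, X.
\newblock Optimal streaming algorithms for multi-armed bandits.
\newblock In \emph{Proc. ICML}, 2021. Corrected version: arXiv:2410.17835, 2024. Our references are to the corrected version.

\bibitem[Kalyanakrishnan and Stone(2010)]{kalyanakrishnan2010efficient}
Kalyanakrishnan, S. and Stone, P.
\newblock Efficient selection of multiple bandit arms: theory and practice.
\newblock In \emph{Proc. ICML}, pp.\ 511--518, 2010.

\bibitem[Kalyanakrishnan et~al.(2012)]{kalyanakrishnan2012pac}
Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P.
\newblock PAC subset selection in stochastic multi-armed bandits.
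\newblock In \emph{Proc. ICML}, pp.\ 655--662, 2012.

\bibitem[Maiti et~al.(2021)]{maiti2021multi}
Maiti, A., Patil, V., and Khan, A.
\newblock Multi-armed bandits with bounded arm-memory: near-optimal guarantees for best-arm identification and regret minimization.
\newblock In \emph{Proc. NeurIPS}, 2021.

\bibitem[Wang(2023)]{wang2023tight}
Wang, C.
\newblock Tight regret bounds for single-pass streaming multi-armed bandits.
\newblock In \emph{Proc. ICML}, 2023.

\end{thebibliography}

\end{document}
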